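\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\PP}[1]{\mathscr{P}_{\geq #1}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\Pf}{\noindent{\em Proof:}\;}
\newcommand{\QED}{\hfill$\square$\medskip}
\newcommand{\step}[1]{\medskip\noindent{\em #1}}

\begin{document}

\title{Dwell-Time Stability of LPV Systems with Piecewise Constant Parameters and Delay: Relaxed LMIs and the Generic Growth Law for Large Constant Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dwell-time stability is studied for LPV systems with piecewise constant parameters and delay. For time-varying delays, sufficient LMIs are given that contain the corrected conditions of Zakwan and Ahmed. For a constant delay $h$ and Hurwitz delay-free matrices, the growth of the true minimum dwell-time $T^*(h)$ is determined. For all but countably many values of a scalar gain on the delayed term, $T^*(h)/h$ converges as $h\to\infty$ to the feasibility threshold of a hierarchy of clock-dependent LMIs that do not involve $h$. The finite thresholds that occur are exactly $0,\frac12,\frac23,\frac34,\dots$ and all real numbers from $1$ upwards. Four analytic examples are given.
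\end{abstract}

\section{Introduction}

LPV systems with piecewise constant parameters describe plants whose operating point changes abruptly and then rests for some time; see \cite{Briat15}. They are switched systems with a compact set of modes, and the basic question is how long the parameters must rest for the system to be stable. A delay makes this question harder, because the effect of a jump returns once in every delay interval.

The usual tool is a Lyapunov function with a clock, \cite{Briat13}. Clock-dependent Lyapunov-Krasovskii functionals were applied to switched delay systems in \cite{Koru} and to LPV delay systems in \cite{ZA}. Explicit dwell-time bounds appear in \cite{Yan}, and \cite{Chen} give conditions under which one dwell-time works for all delays. All these conditions are only sufficient. Exact LMI tests are available without delay, \cite{Chesi}. For a fixed infinite-dimensional system there are converse theorems with nonquadratic functionals, \cite{Haidar} and \cite{BFP}; the latter also gives sufficient clock-dependent quadratic conditions on Hilbert spaces. Large delays have been analyzed for coefficients with a fixed period in \cite{Sieber}. We know of no result that determines how the minimum dwell-time grows with the delay.

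The aim of this paper is to improve Theorem~1 of \cite{ZA}, and there are two main differences from that result. First, for the same systems and the same time-varying delays, we remove the jump and growth constraints on the integral terms. The earlier theorem needs a correction (Example~1), and our conditions contain the corrected ones. In Example~2 they certify every positive dwell-time for every delay, while for $h\ge19$ no quadratic functional of the current clock, the current parameter and the state history can certify the dwell-time $h/2$.

Second, and mainly, we pass from sufficient conditions to the exact answer for a large constant delay $h$. Suppose that the delay-free matrices are Hurwitz, and exclude countably many values of a scalar gain on the delayed term. We prove that the minimum dwell-time $T^*(h)$ satisfies
\[
\lim_{h\to\infty}\frac{T^*(h)}{h}\in\Big\{0,\frac12,\frac23,\frac34,\dots\Big\}\cup[1,\infty],
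\]
and that every finite value in this set occurs. When the limit is below $1$, it determines $T^*(h)$ up to a bounded error. The limit is the feasibility threshold of a hierarchy of clock-dependent LMIs in which $h$ does not appear. Controller synthesis, the other subject of \cite{ZA}, is not treated.

Several ideas are borrowed. Weights evaluated along the past parameter trajectory are known for continuously varying parameters, \cite{Zhang}. Unfolding a delay loop into a delay-free cascade underlies the test of \cite{Bliman} for time-invariant systems. Quadratic certificates that remember past modes go back to \cite{Lee}. The new part is to identify the cascades that are compatible with a dwell-time proportional to $h$, and to show that their growth forces instability for every large $h$.

Section~2 treats time-varying delays. Section~3 contains the growth law and the exact LMIs, Section~4 the examples, and Section~5 some open questions.

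We write $\Sym[A]=A+A^T$ and $a^+=\max\{a,0\}$, $a^-=\max\{-a,0\}$. The cones of positive definite and semidefinite matrices are $\mathbb S^n_{\succ0}$ and $\mathbb S^n_{\succeq0}$, and $\spr$ is the spectral radius. The shift is $(\Sh_au)(t)=u(t+a)$. For $\beta\in\mathbb R$, $X_\beta$ is the Banach space of continuous $u:\mathbb R\to\mathbb C^n$ with finite norm $\sup_te^{\beta|t|}|u(t)|$. Operator norms on $X_0$ and $L^2(\mathbb R)$ are $\|\cdot\|_\infty$ and $\|\cdot\|_2$. The constant $C$ may change from line to line.

\section{Stability analysis under a time-varying delay}

\subsection{Preliminaries}

The system under study is
\[
\Sigma:\qquad \dot x(t)=A(\rho(t))x(t)+A_d(\rho(t))x(t-d(t)),\qquad x|_{[-h,0]}=\phi ,
\]
where $x(t)\in\mathbb R^n$, $\phi$ is continuous, and $A$, $A_d$ are continuous on a compact set $\mathcal P\subset\mathbb R^s$. Let $\PP{T}$ be the set of right-continuous piecewise constant maps $\rho:\mathbb R\to\mathcal P$ whose jumps are at least $T$ apart. Let $\mathscr D(h,\mu)$ be the set of locally absolutely continuous delays with values in $[0,h]$ and $\dot d\le\mu<1$. We call $\Sigma$ uniformly exponentially stable (UES) on a class of pairs $(\rho,d)$ if $|x(t)|\le Ce^{-\varepsilon t}\|\phi\|_\infty$ with the same $C,\varepsilon>0$ throughout the class.

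For $\rho\in\PP{T_D}$, the clock $\tau(t)$ is the time since the last jump, saturated at $T_D$. Put $\zeta=(\tau,\rho)\in\mathcal Z:=[0,T_D]\times\mathcal P$. We write $\zeta'\rightsquigarrow\zeta$ if
\begin{equation}\label{rel}
\big(\rho'=\rho\ \text{ and }\ 0\le\tau-\tau'\le h\big)\qquad\text{or}\qquad T_D-\tau'+\tau\le h .
\end{equation}
Then $\zeta(s)\rightsquigarrow\zeta(t)$ whenever $t-h\le s\le t$. The first alternative holds if $(s,t]$ contains no jump, and the second holds otherwise.

\subsection{Dwell-time based stability results}

\begin{theorem}\label{thm1}
Let $h\ge0$, $\mu\in[0,1)$ and $T_D>0$. Let $P:\mathcal Z\to\mathbb S^n_{\succ0}$, its derivative $\dot P=\partial P/\partial\tau$, and $Q,R,S:\mathcal Z\to\mathbb S^n_{\succeq0}$ be continuous. Suppose that
\begin{align}
&\Gamma(\zeta,\zeta'):=\begin{bmatrix}\Sym[PA]+\dot P+Q-S&PA_d+S\\ *&-(1-\mu)Q(\zeta')-S\end{bmatrix}
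+h^2\begin{bmatrix}A^T\\A_d^T\end{bmatrix}R\begin{bmatrix}A&A_d\end{bmatrix}\prec0,\label{l1}\\
&R(\zeta')-S(\zeta)\succeq0,\label{l2}\\
&P(T_D,\rho)-P(0,\eta)\succeq0\label{l3}
\end{align}
for all $\zeta'\rightsquigarrow\zeta$ and $\rho,\eta\in\mathcal P$, where matrices without an argument are evaluated at $\zeta$. Suppose that for $\tau=T_D$, (\ref{l1}) also holds with $\dot P$ deleted. Then $\Sigma$ is UES on $\PP{T_D}\times\mathscr D(h,\mu)$.
\end{theorem}

\Pf For $t\ge h$ and $\varepsilon>0$, set
\begin{align*}
V(t)={}&x^T(t)P(\zeta(t))x(t)+\int_{t-d(t)}^te^{\varepsilon(s-t)}x^T(s)Q(\zeta(s))x(s)\,ds\\
&+h\int_{t-h}^t(s-t+h)e^{\varepsilon(s-t)}\dot x^T(s)R(\zeta(s))\dot x(s)\,ds .
\end{align*}
Both integrals are locally absolutely continuous in $t$, so by (\ref{l3}) $V$ does not increase at a jump. Write $x_d=x(t-d(t))$ and $\xi=(x(t),x_d)$. By (\ref{l2}) and Jensen's inequality,
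\[
h\int_{t-h}^t\dot x^TR(\zeta(s))\dot x\,ds\ \ge\ h\int_{t-d(t)}^t\dot x^TS(\zeta(t))\dot x\,ds\ \ge\ (x-x_d)^TS(\zeta(t))(x-x_d).
\]
Hence, almost everywhere,
\[
\dot V+\varepsilon V\le\xi^T\Gamma\big(\zeta(t),\zeta(t-d(t))\big)\xi+C\varepsilon|\xi|^2,
\]
with $\dot P$ deleted once the clock has saturated. The pairs (\ref{rel}) form a compact set, so the right side is nonpositive for small $\varepsilon$. Since $|x(t)|^2\le CV(t)$ and $V(h)\le C\|\phi\|_\infty^2$, the system is UES. \QED

Theorem~1 of \cite{ZA} assumes (\ref{l1}), in Schur complement form, with $S=e^{-\kappa h}R$ and with $e^{-\kappa h}Q(\zeta)$ in place of $Q(\zeta')$, for some $\kappa>0$. It also assumes (\ref{l3}) for each of $P$, $Q$ and $R$. Its proof uses
\begin{equation}\label{growth}
\dot Q\preceq\kappa Q,\qquad\dot R\preceq\kappa R\qquad\text{on }\mathcal Z ,
\end{equation}
but its statement restricts $\dot Q$ and $\dot R$ only at $\tau=0$. Example~1 shows that this is not enough. We call the conditions with (\ref{growth}) the \emph{corrected} conditions.

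\begin{proposition}
Every solution of the corrected conditions that is continuous together with its $\tau$-derivative satisfies the hypotheses of Theorem~\ref{thm1} with $S=e^{-\kappa h}R$.
\end{proposition}

\Pf In the first case of (\ref{rel}), (\ref{growth}) gives $Q(\zeta)\preceq e^{\kappa h}Q(\zeta')$. In the second case,
\[
Q(\tau,\rho)\preceq e^{\kappa\tau}Q(0,\rho)\preceq e^{\kappa\tau}Q(T_D,\rho')\preceq e^{\kappa(\tau+T_D-\tau')}Q(\zeta')\preceq e^{\kappa h}Q(\zeta').
\]
This yields (\ref{l1}). The same estimate for $R$ is (\ref{l2}). \QED

\section{Minimum dwell-time under a large constant delay}

\subsection{Preliminaries}

In this section every $A(\rho)$ is assumed to be Hurwitz. We study
\[
T^*(h)=\inf\{T>0:\ \Sigma\text{ with }d\equiv h\text{ is UES on }\PP{T}\}\in[0,\infty].
\]
By compactness and the classical dwell-time argument of \cite{Morse}, there are $\alpha,T_0>0$ such that the transition matrix of $\dot x=A(\rho(t))x$ satisfies $\|\Phi_\rho(t,s)\|\le Ce^{-2\alpha(t-s)}$ for $t\ge s$ and $\rho\in\PP{T_0}$. For such $\rho$ define
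\[
(G_\rho u)(t)=\int_{-\infty}^t\Phi_\rho(t,s)A_d(\rho(s))u(s)\,ds .
\]
For constant $\rho$ this is a convolution with symbol $\hat G_\rho(\omega)=(\mathrm i\omega I-A(\rho))^{-1}A_d(\rho)$. A product $G_{\sigma_k}\cdots G_{\sigma_1}$ has a causal kernel $w(t,s)$. It depends only on the restrictions of the $\sigma_i$ to $[s,t]$, and for a fixed $C_0$,
\begin{equation}\label{ker}
\|w(t,s)\|\le C_0^ke^{-\alpha(t-s)} .
\end{equation}
The loop operator of $\Sigma$ is $\mathcal G=G_\rho\Sh_{-h}$. Its powers are
\begin{equation}\label{unfold}
(\mathcal G^ku)(t)=(G_{\sigma_k}\cdots G_{\sigma_1}\Sh_{t-kh}u)(0),\qquad\sigma_i=\rho(t-(k-i)h+\cdot\,).
\end{equation}

When the dwell-time is about $\theta h$ and $h$ is large, each $\sigma_i$ has at most one jump near the origin. This suggests the following definition. Take $\theta>0$, a signal $\psi\in\PP{\theta}$, and \emph{positions} $s_1,\dots,s_k\in\mathbb R\cup\{+\infty\}$. The product
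\[
W=G_{\sigma_k}\cdots G_{\sigma_1},\qquad\sigma_i(t)=\begin{cases}\psi(i-),&t<s_i,\\ \psi(i),&t\ge s_i,\end{cases}
\]
is called a \emph{$\theta$-word} of length $k$ built on $\psi$. Here $\psi$ stands for the parameter with time measured in units of $h$. The word is \emph{frozen} if all positions are $+\infty$; it is then a convolution. Put
\[
N_k(\theta)=\sup\{\|W\|_\infty:\ W\text{ a $\theta$-word of length }k\},\qquad r(\theta)=\lim_{k\to\infty}N_k(\theta)^{1/k}.
\]
The limit exists because $N_k$ is submultiplicative in $k$. The function $r$ is nonincreasing and does not involve $h$. With $\sup\emptyset=0$, define
\[
\underline\theta=\sup\{\theta:r(\theta)>1\},\qquad\overline\theta=\sup\{\theta:r(\theta)\ge1\}.
\]

Two auxiliary results will be needed.

\begin{proposition}\label{norms}
There is $C$ such that every product $W=G_{\sigma_k}\cdots G_{\sigma_1}$ with $k\ge2$ satisfies, for $0\le\beta\le\alpha/4$,
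\begin{align}
\sup_t\int\|w(t,s)\|e^{\beta(t-s)}ds&\le C\sqrt k\,e^{C\beta k}\|G_{\sigma_{k-1}}\cdots G_{\sigma_1}\|_2+C2^{-k},\label{na}\\
\|W\|_2&\le Ck\|G_{\sigma_k}\cdots G_{\sigma_2}\|_\infty+C2^{-k}.\label{nb}
\end{align}
\end{proposition}

\Pf By (\ref{ker}), the part $t-s>Ck$ of the kernel contributes at most $C2^{-k}$ to either left side if $C$ is large. The operators $G_\sigma$ map $L^2$ and $L^1$ into $X_0$ with uniformly bounded norms. Thus $\|w(t,\cdot)\|_{L^2}\le C\|G_{\sigma_{k-1}}\cdots G_{\sigma_1}\|_2$ and $\|w(t,\cdot)\|_{L^\infty}\le C\|G_{\sigma_k}\cdots G_{\sigma_2}\|_\infty$. On the part $t-s\le Ck$, apply the Cauchy-Schwarz inequality and Young's inequality, respectively. \QED

The formula of \cite{Berger} says that the joint spectral radius of a bounded set of matrices equals $\limsup_\ell\sup\spr(B_1\cdots B_\ell)^{1/\ell}$. It remains true for every norm-precompact set of compact operators on a Banach space; see \cite{ST} and \citet[Theorem~1.3]{Morris}. We use it in the following form.

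\begin{proposition}\label{BW}
Attach an operator $B_e$ on a complex Banach space $Y$ to each edge $e$ of a directed graph with finitely many vertices and arbitrarily many edges. Suppose that the $B_e$ map the unit ball into one compact set, and that the product along each closed path of length $\ell$ has spectral radius at most $c^\ell$. Then, for every $c'>c$, the products along all paths of length $\ell$ have norm at most $C(c')^\ell$.
\end{proposition}

\Pf Tensoring each $B_e$ with the matrix unit of its edge, as in \cite{Kozyakin}, reduces the claim to one vertex. Let $Y'$ be the Banach space whose unit ball is the closed absolutely convex hull of the compact set. The inclusion $Y'\to Y$ is compact, so it is a product $J_2J_1$ of two compact operators, \cite{Randtke}. The $B_e:Y\to Y'$ are uniformly bounded, and the map $B\mapsto J_1BJ_2$ is compact, \cite{Vala}. Hence $\{J_1B_eJ_2\}$ is a norm-precompact set of compact operators. Its products have the same spectral radii as the corresponding products of the $B_e$. Apply the formula above and use
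$B_1\cdots B_\ell=J_2(J_1B_1J_2)\cdots(J_1B_{\ell-1}J_2)J_1B_\ell$. \QED

\subsection{Growth of the minimum dwell-time}

\begin{theorem}\label{thm2}
Let $A(\rho)$ be Hurwitz for all $\rho\in\mathcal P$.
\begin{enumerate}
\item[(i)] The minimum dwell-time satisfies
\[
\underline\theta\le\liminf_{h\to\infty}\frac{T^*(h)}h\le\limsup_{h\to\infty}\frac{T^*(h)}h\le\overline\theta .
\]
If $A_d$ is replaced by $\gamma A_d$, then $\underline\theta=\overline\theta$ for all but countably many $\gamma>0$.
\item[(ii)] Both $\underline\theta$ and $\overline\theta$ belong to $\{p/(p+1):p=0,1,2,\dots\}\cup[1,\infty]$. They are finite if $\spr\hat G_\rho(\omega)<1$ for all $\rho\in\mathcal P$ and $\omega\in\mathbb R$.
\item[(iii)] If $\underline\theta=\overline\theta<1$, then $T^*(h)=\overline\theta h+O(1)$ as $h\to\infty$.
\item[(iv)] Every finite number in the set of (ii) equals $\underline\theta=\overline\theta$ for some system whose parameter set is an interval.
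\end{enumerate}
\end{theorem}

\Pf Step~1 gives the upper bound and Step~2 the discrete values. Steps~3--5 give the lower bound.

\step{Step 1: If $\theta_0\ge0$ and $\sup_{\theta>\theta_0}N_k(\theta)<1$ for some $k$, then $T^*(h)\le\theta_0h+C$ for large $h$.}

Take $L\ge T_0$, $h>L$, $\rho\in\PP{\theta_0h+2L}$ and $t\in\mathbb R$. Put $t_i=t-(k-i)h$ for $1\le i\le k$. The windows $[t_i-L,t_i]$ are disjoint, and each contains at most one jump. Move such a jump to $t_i$, and let $\psi(y)$ be the value of the modified signal at time $t-(k-y)h$. Then $\psi\in\PP{\theta_0+L/h}$. The signals $\sigma_i$ in (\ref{unfold}) agree on $[-L,0]$ with those of a word built on $\psi$. By (\ref{ker}),
\[
\|\mathcal G^k\|_\infty\le\sup_{\theta>\theta_0}N_k(\theta)+2C_0^ke^{-\alpha L}/\alpha .
\]
Fix $L$ so that the right side is below $1$.

Extend a solution $x$ to $(-\infty,-h]$ by the constant $\phi(-h)$, and let $f=x-\mathcal Gx$. Then $|f|\le C\|\phi\|_\infty$ for $t\le0$, and $\dot f=A(\rho)f$ for $t\ge0$. For small $\varepsilon>0$, (\ref{ker}) shows that $\mathcal G^k$ is still a contraction for the norms $\sup_{s\le t}e^{\varepsilon s}|u(s)|$, uniformly in $t$ and $\rho$. The identity $x=\sum_{j<k}\mathcal G^jf+\mathcal G^kx$ now gives $e^{\varepsilon t}|x(t)|\le C\|\phi\|_\infty$. Thus $T^*(h)\le\theta_0h+2L$.

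\step{Step 2: For each integer $p\ge1$, $N_k$ is constant on the interval $\big(\frac{p-1}p,\frac p{p+1}\big]$.}

Let $\theta$ lie in this interval and $\psi\in\PP{\theta}$. It suffices to find a signal in $\PP{p/(p+1)}$ with the same values $\psi(i-),\psi(i)$ for $1\le i\le k$. Call $i\in\{1,\dots,k\}$ \emph{pinned} if $\psi(i-)\ne\psi(i)$. Call $(i,i+1)\subset[1,k]$ \emph{occupied} if $\psi(i)\ne\psi((i+1)-)$. The new signal will jump at the pinned integers, once in each occupied interval, and nowhere else.

Consider a maximal string $(i,i+m)$ of occupied intervals with no pinned integer inside. If both ends are pinned, then $\psi$ has at least $m+2$ jumps in $[i,i+m]$. So $(m+1)\theta\le m$, which forces $m\ge p$. We place the jumps at $i+jm/(m+1)$, $1\le j\le m$. If the right end is not pinned, the next unit interval is unoccupied. We then place the jumps at $i+j(1-\varepsilon)$, with $\varepsilon=1/(k+p+1)$. If only the right end is pinned, we use the mirror image of this choice. All gaps are at least $p/(p+1)$.

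\medskip
In Steps 3--5, $\theta>0$ is rational and we assume:
\begin{equation}\label{H}
\text{$\Sigma$ with $d\equiv h$ is UES on $\PP{T}$ for a sequence of pairs $(h,T)$ with $\theta h-T\to\infty$.}
\end{equation}
All limits in $h$ are taken along this sequence. Our goal is $r(\theta)\le1$.

Let $q_0$ be the denominator of $\theta$ and $\delta=1/(2q_0)$. Move each jump of $\psi\in\PP\theta$ that is not in $q_0^{-1}\mathbb Z$ to the midpoint of its cell in that grid. This map of jump times is monotone, commutes with translation by $\theta$, and preserves the position of a jump relative to the integers. So all $\theta$-words can be built on signals with jumps in $\delta\mathbb Z$, and we use only such signals.

\step{Step 3: For every $\lambda>1$ and all small $\beta\ge0$, frozen $\theta$-words of length $k$ have norm at most $C\lambda^{k/2}$ on $X_\beta$.}

First let $\psi\in\PP\theta$ have an integer period $k\ge2$. Let $z_y$ be the convolution kernel with symbol $Z_y=\hat G_{\psi(y+k)}\cdots\hat G_{\psi(y+1)}$. We claim that
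\begin{equation}\label{trace}
\Big|\frac1k\int_0^k\tr z_y(a)\,dy\Big|\le Ck\qquad(a>0),
\end{equation}
with $C$ independent of $\psi$, $k$ and $a$.

Put $\Pi=kh+a$ and $\rho(t)=\psi(kt/\Pi)$. For large $h$, this $\Pi$-periodic signal lies in $\PP{T}\cap\PP{T_0}$. Let $w_j$ be the kernel of $\mathcal G^j$. For $\operatorname{Re}\nu>0$, let $\mathcal G_\nu u=e^{-\nu\cdot}\mathcal G(e^{\nu\cdot}u)$ act on $L^2(\mathbb R/\Pi\mathbb Z)$. By (\ref{ker}), its squared Hilbert-Schmidt norm is at most $C\Pi$. It has no nonzero fixed point $u$, since $e^{\nu t}u(t)$ would be a solution that does not decay.

We use the standard properties of the regularized determinant, \citet[Chapter~9]{Simon}. The function $\det_2(I-\mathcal G_\nu)$ is analytic, has no zero because $1$ is not an eigenvalue, and has modulus at most $e^{C\Pi}$ by the Hilbert-Schmidt bound. For large $\operatorname{Re}\nu$,
\[
\log{\det}_2(I-\mathcal G_\nu)=-\sum_{j\ge2}\frac{\tr\mathcal G_\nu^j}{j}=-\sum_{l\ge1}c_le^{-\nu l\Pi},\qquad
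c_l=\sum_{j\ge2}\frac1j\int_0^\Pi\tr w_j(t,t-l\Pi)\,dt .
\]
The logarithm is therefore an analytic function of $e^{-\nu\Pi}$ on the open unit disc. It vanishes at the center, and its real part is at most $C\Pi$. Carath\'eodory's coefficient inequality gives $|c_1|\le2C\Pi$.

Now let $h\to\infty$. By (\ref{ker}) and (\ref{unfold}), $w_j(t,t-\Pi)$ vanishes for $j>k$ and tends to zero uniformly for $j<k$. For $j=k$ and $t=y\Pi/k$, it converges boundedly to $z_y(a)$ for almost every $y$. Hence $c_1/\Pi\to k^{-2}\int_0^k\tr z_y(a)\,dy$, which proves (\ref{trace}).

Apply (\ref{trace}) to the same $\psi$ with period $lk$. The function of $a$ on the left is bounded by $Clk$, and also by $nC_0^{lk}e^{-\alpha a}$. Its $L^1$ norm is thus $O(l^2)$, and so
\[
\int_0^k\tr Z_y(\omega)^l\,dy=O(l^2)\qquad(l\to\infty)
\]
for every $\omega$. The left side is a finite sum of $l$-th powers of eigenvalues with positive weights. Its generating function has no pole in the open unit disc, so $\spr Z_y(\omega)\le1$ for all $y$ and $\omega$. Taking $y$ slightly negative, we see that the symbol of a frozen word over a full period of $\psi$ has spectral radius at most $1$.

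Fix $\omega$, and consider the graph with vertex set $\delta\mathbb Z/\mathbb Z$. For grid points $s,s'$ with $\theta\le s'-s\le2\theta$ and for $\eta\in\mathcal P$, draw an edge from $s$ to $s'$ with the matrix $\hat G_\eta(\omega)^{\#(\mathbb Z\cap(s,s'])}$. Closed paths correspond to periodic signals, so Proposition~\ref{BW} applies with $c=1$. Apart from a bounded number of factors at its ends, the symbol of a frozen word of length $k$ is the product along a path with at most $k/\theta$ edges.

Let $n_k(\omega)$ be the supremum of the norms of these symbols. We have shown that $\lim_kn_k(\omega)^{1/k}\le1$. The $n_k$ are submultiplicative in $k$ and continuous on the compact set $\mathbb R\cup\{\infty\}$. A finite covering gives $\sup_\omega n_k(\omega)\le C\lambda^{k/4}$. Plancherel's theorem and (\ref{na}) complete the step.

\step{Step 4: Differences of words.}

A \emph{dipole} is a difference $W-W'$ of two words of equal length, built on the same $\psi$, whose positions $s_i,s_i'$ are for each $i$ either equal or both finite. Its kernel vanishes unless $[s,t]$ meets a fixed bounded interval, so it is bounded by $Ce^{-\alpha(|t|+|s|)}$. Fix $0<\beta\le\alpha/4$. A dipole maps $X_{-\beta}$ boundedly into $X_\beta$, and it is compact on $X_0$ by the Arzel\`a-Ascoli theorem.

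Let $\psi\in\PP\theta$ have period $k$, let $a\in\mathbb R$, and let $W_p-W_p'$, $1\le p\le J$, be dipoles of length $k$ built on $\psi$. We claim that
\begin{equation}\label{dip}
\spr K\le2J,\qquad K=\Sh_a\sum_{p=1}^J(W_p-W_p').
\end{equation}
The spectral radius is the same on $X_0$ and on $X_{-\beta}$. If $\psi$ is constant then $K=0$, so assume it is not.

Put $L=\min\{(\theta h-T)/3,\sqrt h\}$, which tends to infinity. Let $t_0=\delta h/2$ and $\mathcal I=[t_0-h,t_0]$. To each of the $2J$ words $W$ we attach a parameter signal on $[t_0,t_0+kh+a)$. It is $\psi(t/h)$, except that a jump at $ih$ is moved to $ih+\min\{s_i,L\}$. Let $M_W$ map a history $\phi$ on $\mathcal I$ to the restriction of $x(kh+a+\cdot\,)$ to $\mathcal I$.

For large $h$, every concatenation of these signals has dwell-time at least $\theta h-2L-|a|\ge T$. For each such $h$, (\ref{H}) shows that the set of all products of the $M_W$ is bounded. Therefore
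\[
\spr M\le2J,\qquad M=\sum_p(M_{W_p}-M_{W_p'}).
\]

We now compare $M$ with $K$, using constants independent of $h$. Let $\mathcal R$ be restriction to $\mathcal I$, and let $\mathcal E$ be continuous extension from $\mathcal I$ by constants. Take $\|\phi\|_\infty\le1$. The method of steps and the bound on $\Phi_\rho$ give $|x|\le C$ up to time $t_0+kh+a$.

Let $y_0=\mathcal E\phi$, $y_i=G_{\sigma_i}y_{i-1}$ and $e_i(t)=x(ih+t)-y_i(t)$. On $[-L,L]$ we have $e_0=0$, $|e_i|\le C$, and $\dot e_i=A(\sigma_i)e_i+A_d(\sigma_i)e_{i-1}$. By induction, $|e_i(t)|\le Ce^{-\beta(t+L)}$ there. Hence
\[
|(M\phi-K\mathcal E\phi)(t)|\le Ce^{-\beta L/2}\qquad(|t|\le L/2).
\]

Next, the difference of the two solutions belonging to one dipole has zero history. It solves $\Sigma$ with a bounded forcing term supported within a bounded distance of $h\mathbb Z$. The weight $\varpi(t)=e^{-\beta\operatorname{dist}(t,h\mathbb Z)}$ is $h$-periodic, and $\varpi(s)\le e^{\beta(t-s)}\varpi(t)$ for $s\le t$. So the method of steps bounds this difference by $C\varpi$. It follows that both $\mathcal EM\phi$ and $K\mathcal E\phi$ are bounded by $Ce^{-\beta L/2}$ for $|t|>L/2$.

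Finally, $\|K(\mathcal{ER}-I)\|_\infty\le Ce^{-\beta L}$, because $\mathcal{ER}u-u$ vanishes on $[-L,L]$. Thus $\mathcal EM\mathcal R\to K$ in norm, and $\spr(\mathcal EM\mathcal R)=\spr M$ since $\mathcal{RE}=I$. The nonzero spectral points of the compact operator $K$ are isolated, so they are limits of spectral points of $\mathcal EM\mathcal R$. This proves (\ref{dip}).

\step{Step 5: $r(\theta)\le1$.}

Fix $\lambda>1$ and take $\beta\in(0,\alpha/4]$ as in Step~3, with $e^\beta\le\lambda^{1/2}$. A block length $m$ will be chosen below. We shall bound $|(W_l\cdots W_1u)(0)|$, where $\|u\|_\infty\le1$ and $W_1,\dots,W_l$ are consecutive blocks of length $m$ of a $\theta$-word. By shift invariance this bounds $N_{ml}(\theta)$. By causality we may assume that all positions lie in $[-N,N]$ for some integer $N\ge1$.

For a block $W$, let $W^{[i,j]}$ be obtained by replacing each position with the nearest point of $[i,j]$. For integers $i<j$ put
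\[
D_{ij}=\begin{cases}W^{[i,j]}-W^{[i+1,j]}-W^{[i,j-1]}+W^{[i+1,j-1]},&j\ge i+2,\\ W^{[i,j]}-W^{[i+1,j]},&j=i+1.\end{cases}
\]
Telescoping gives $W=W^{[N,N]}+\sum_{-N\le i<j\le N}D_{ij}$. Since we evaluate at time $0$, we may replace $W^{[N,N]}$ by the frozen block.

Changing $i$ to $i+1$ alters the signals only in $[i,i+1]$. Changing $j$ to $j-1$ alters them only in $[j-1,j]$. So the kernel of $D=\Sh_iD_{ij}\Sh_{-i}$ vanishes unless $s\le1$ and $t\ge v-1$, where $v=j-i$. By (\ref{ker}) it is at most $CC_0^me^{-\alpha(|t|+|s|+v)/2}$. Hence $D:X_{-\beta}\to X_\beta$ has norm at most $CC_0^me^{-\beta v}$.

Expand $\lambda^{-ml}W_l\cdots W_1u$. Frozen words commute with shifts, so each term has the form $B_1\cdots B_\ell u'$, where $\|u'\|_\infty\le C$ by Step~3 and each factor is
\[
B=\lambda^{-m(q+1)}\Sh_bFD .
\]
Here $F$ consists of the $q\ge0$ frozen blocks that follow the block of $D$, and $b\in\mathbb Z$. Call $\iota=(b,q,v)$ the \emph{type} of $B$, and put $|\iota|=|b|+q+v$. A term is determined by its sequence of types. The shift $\Sh_b:X_\beta\to X_{-\beta}$ has norm at most $e^{-\beta|b|}$. With Step~3, this gives on $X_{-\beta}$
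\begin{equation}\label{Bn}
\|B\|\le C_1^me^{-\beta|\iota|},
\end{equation}
where $C_1$ does not depend on $m$.

We regard the nonzero factors $B$ of all $\theta$-words as edges of a graph. A factor covers a segment $(y,y']$ of its signal $\psi$, with integer ends. This segment contains a jump, since otherwise $D=0$. The edge leads from the clock value at $y$ to the clock value at $y'$, the clock being saturated at $\theta$. The vertex set $\delta\mathbb Z\cap[0,\theta]$ is finite.

The parameter values of adjacent segments must match as well, and we build this into the operators. Let $\eta_B=\psi(y)$. Let $B(\eta)$ be the factor obtained by giving $\psi$ the value $\eta$ after the last jump of the segment. It still satisfies (\ref{Bn}). On the space $Y$ of continuous maps $U:\mathcal P\to X_{-\beta}$, define
\[
(\mathbf BU)(\eta)=B(\eta)U(\eta_B).
\]
Each product $B_1\cdots B_\ell$ in the expansion comes from a path, and its norm is at most $\|\mathbf B_1\cdots\mathbf B_\ell\|$. For a closed path, $\mathbf B_1\cdots\mathbf B_\ell$ has the same spectral radius as
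\[
B_1(\eta_{B_\ell})B_2(\eta_{B_1})\cdots B_\ell(\eta_{B_{\ell-1}}).
\]
In this product clocks and parameter values match cyclically, so the segments join to a periodic signal in $\PP\theta$. The product is a scalar of size at most $\lambda^{-m\ell}$, times a shift, times a sum of at most $4^\ell/2$ dipoles built on that signal. By (\ref{dip}), its spectral radius is at most $(4\lambda^{-m})^\ell$.

Choose $\varepsilon\in(0,1)$ with $\vartheta:=C_1^\varepsilon\lambda^{\varepsilon-1}<1$. Take the geometric mean of the last bound and of the bound from (\ref{Bn}), with weights $1-\varepsilon$ and $\varepsilon$. It shows that products of the operators $e^{\varepsilon\beta|\iota|}\mathbf B$ along closed paths have spectral radius at most $(4\vartheta^m)^\ell$.

These operators map the unit ball of $Y$ into one compact set. Indeed, their norms tend to zero as $|\iota|\to\infty$, by (\ref{Bn}). For a fixed type, the functions $B(\eta)U(\eta_B)$ are uniformly bounded and locally uniformly Lipschitz in $t$, hence relatively compact in $X_{-\beta}$. Moreover, the maps $\eta\mapsto B(\eta)$ are equicontinuous in operator norm, because $A$ and $A_d$ are uniformly continuous. So the Arzel\`a-Ascoli theorem applies.

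The sum $\Lambda=\sum_\iota e^{-\varepsilon\beta|\iota|}$ is finite and independent of $m$. Fix $m$ with $5\vartheta^m\Lambda<1$. Proposition~\ref{BW} gives
\[
\lambda^{-ml}N_{ml}(\theta)\le C\sum_{\ell\ge0}(5\vartheta^m\Lambda)^\ell<\infty
\]
uniformly in $l$. Thus $r(\theta)\le\lambda$ for every $\lambda>1$.

\step{Step 6: Conclusion.}

If $\theta$ is rational and $r(\theta)>1$, then (\ref{H}) must fail. This means that
\begin{equation}\label{low}
T^*(h)\ge\theta h-C\qquad\text{for all }h .
\end{equation}
Every rational $\theta\in(0,\underline\theta)$ qualifies. Every $\theta_0>\overline\theta$ satisfies the hypothesis of Step~1. This proves the inequalities in (i). Replacing $A_d$ by $\gamma A_d$ multiplies $r$ by $\gamma$. The two thresholds then differ only if $r=1/\gamma$ on an open interval, which happens for at most countably many $\gamma$.

The first assertion of (ii) follows from Step~2. If $\spr\hat G_\rho(\omega)<1$ everywhere, compactness and (\ref{na}) give $\|G_\rho^j\|_\infty\le Cc^j$ for all constant $\rho$, with $0<c<1$. A $\theta$-word of length $k$ involves at most $k/\theta+1$ jumps. So $r(\theta)\le cC^{1/\theta}$, which is below $1$ for large $\theta$.

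For (iii), let $\underline\theta=\overline\theta=p/(p+1)$. On the interval of Step~2 to the right of this point, $r<1$ and every $N_k$ is constant. So Step~1 applies with $\theta_0=p/(p+1)$. If $p\ge1$, then $r(p/(p+1))>1$ by Step~2, and (\ref{low}) gives the matching lower bound. Part (iv) is proved in Examples~3 and~4; the value $0$ is obtained with $A_d=0$. \QED

\begin{remark}
The class $\mathscr D(h,\mu)$ contains the constant delay $h$. Hence the lower bounds in Theorem~\ref{thm2} hold for every $\mu$, and no stability test for time-varying delays can certify a smaller dwell-time. The upper bounds are proved for constant delays.
\end{remark}

\subsection{Exact LMI conditions}

A word of length $k$ is the input-output map of the delay-free cascade
\[
\dot y_i=A(\sigma_i)y_i+A_d(\sigma_i)y_{i-1}\quad(1\le i\le k),\qquad y_0=u .
\]
Let $\mathcal K_k(\theta)\subset\mathcal P^{2k}$ be the set of vectors $\pi=(\psi(i-),\psi(i))_{1\le i\le k}$ with $\psi\in\PP\theta$. It is compact, being a finite union of sets defined by equalities between consecutive coordinates. Let $J\subset\{1,\dots,k\}$ be the set of stages that have already jumped. With $X=(y_1,\dots,y_k)$, write the cascade as
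\[
\dot X=\mathcal A_J(\pi)X+\mathcal B_J(\pi)u,\qquad y_k=\mathcal CX .
\]
Each stage $i\in J$ carries the clock $c_i=e^{-(t-s_i)}$. For a function $P_J(c,\pi)$ of $c=(c_i)_{i\in J}$, put $\dot P_J=-\sum_{i\in J}c_i\,\partial P_J/\partial c_i$.

\begin{theorem}\label{thm3}
Let every $A(\rho)$ be Hurwitz and let $\theta>0$. Then $r(\theta)<1$ if and only if, for some $k$, there are symmetric matrix polynomials $P_J(c,\pi)$ such that
\begin{align}
&P_J\succ0,\qquad\begin{bmatrix}\dot P_J+\Sym[P_J\mathcal A_J]+\mathcal C^T\mathcal C&P_J\mathcal B_J\\ *&-I\end{bmatrix}\prec0,\label{e1}\\
&P_J-P_{J\cup\{i\}}\big|_{c_i=1}\succ0\label{e2}
\end{align}
for all $J$, all $i\notin J$, all $c\in[0,1]^J$ and all $\pi\in\mathcal K_k(\theta)$. In that case $T^*(h)\le\theta h+C$ for large $h$. The infimum of the feasible $\theta$ is $\overline\theta$.
\end{theorem}

\Pf Suppose that the LMIs hold. By compactness there is $\gamma<1$ such that $X^TP_JX$ has derivative at most $\gamma^2|u|^2-|y_k|^2$, and it does not increase at jumps. So words of length $kl$ have $L^2$ norm at most $\gamma^l$, and (\ref{na}) gives $r(\theta)<1$.

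Conversely, let $r(\theta)<1$. By (\ref{nb}), there are $k$ and $\gamma<1$ with $\sup_W\|W\|_2<\gamma$ over the words of length $k$. The cascades are exponentially stable with common constants. Put $\mathcal B_\varepsilon=[\mathcal B/\gamma,\ \varepsilon I]$. For small $\varepsilon>0$, for every word and for all $s\le t$, the solutions of $\dot X=\mathcal AX+\mathcal B_\varepsilon v$, $X(s)=\varepsilon\xi$, satisfy
\begin{equation}\label{en}
\varepsilon^2|X(t)|^2+\int_s^t\big(|\mathcal CX|^2+\varepsilon^2|X|^2\big)\le|\xi|^2+\int_s^t|v|^2 .
\end{equation}
Consider the Riccati equation
\[
\dot H=\Sym[\mathcal AH]+H(\mathcal C^T\mathcal C+\varepsilon^2I)H+\mathcal B_\varepsilon\mathcal B_\varepsilon^T,\qquad H(s)=\varepsilon^2I .
\]
Since $\dot H\succeq\Sym[\mathcal AH]+\varepsilon^2I$ and $\mathcal A$ is bounded, $H$ has a uniform positive lower bound as long as it exists. Let $P(t;s)=H(t)^{-1}$. Under the feedback $v=\mathcal B_\varepsilon^TPX$, the derivative of $X^TPX$ is $|v|^2-|\mathcal CX|^2-\varepsilon^2|X|^2$. Since $X(t)$ can be prescribed, (\ref{en}) gives $P(t;s)\succeq\varepsilon^2I$. Hence $H$ exists for all $t\ge s$. By completion of squares, the block matrix in (\ref{e1}) formed with $P(t;s)$ is at most $-\diag(\varepsilon^2I,(1-\gamma^2)I)$.

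Now let $\bar P(t)=L^{-1}\int_{t-L}^tP(t;s)\,ds$. Its derivative is the average of $\partial_tP(t;s)$ plus the term $L^{-1}(P(t;t)-P(t;t-L))$. For large $L$ it therefore satisfies (\ref{e1}) with a uniform margin. It depends only on the signals on $[t-L,t]$, so $\bar P(t)=P_J(c,\pi)$. Both $P_J$ and its derivative $\dot P_J$ along the clock flow are continuous, also at $c_i=0$, because they are constant in $c_i$ for $c_i<e^{-L}$. The left side of (\ref{e2}) is zero. It becomes positive definite when we subtract a small multiple of $|J|I$ from $P_J$.

Finally, $F=P_J-\dot P_J$ is continuous, and $P_J(c,\pi)=\int_0^\infty e^{-s}F(e^{-s}c,\pi)\,ds$. Replace $F$ in this formula by a uniformly close polynomial. The result is a polynomial that approximates $P_J$, and whose flow derivative approximates $\dot P_J$. The strict inequalities persist. The last two assertions follow from Step~1 and the definition of $\overline\theta$. \QED

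\section{Illustrations}

The first two examples compare Theorem~\ref{thm1} with earlier conditions. The last two prove Theorem~\ref{thm2}(iv).

In Examples 1 and 2, $\mathcal P=[-1,1]$ and $A(\rho)=-\Delta(\rho)$, where $\Delta(\rho)=\diag(9-8\rho^+,9-8\rho^-)$. Let $f(t)=\sin(t/3)$ on $[0,3\pi]$ and $f=0$ elsewhere, and put $a_0=3\arctan\frac13$. Then $\dot f+f\le\frac{\sqrt{10}}3f(\cdot+a_0)$ on $[0,3\pi]$. Suppose that $g>0$ and that nonnegative functions $y_j$ satisfy
\begin{equation}\label{comp}
y_0\ge f,\qquad\dot y_{j+1}(t)=-y_{j+1}(t)+g\,y_j(t+a_0)\quad(0\le t\le3\pi).
\end{equation}
By comparison, $y_j\ge(3g/\sqrt{10})^jf$.

\subsection{Example 1: Condition (\ref{growth}) cannot be omitted}

Let $A_d(\rho)=2\left[\begin{smallmatrix}0&\rho^+\\ \rho^-&0\end{smallmatrix}\right]$, $h=10$, $\mu=0$ and $T_D=1$. Take $d\equiv h$ and $\phi\equiv(1,1)$, and let $\rho$ alternate between $1$ and $-1$ on intervals of length $h+a_0$. The components driven by the delayed term on successive intervals satisfy (\ref{comp}) with $g=2$. The system is therefore unstable.

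Yet the conditions printed in Theorem~1 of \cite{ZA} are feasible. Take a small $\delta>0$ and a smooth $\chi:[0,1]\to[0,1]$ with $\chi(0)=\dot\chi(0)=0$ and $\chi=1$ on $[\delta,1]$. Take a smooth $p$ with $p(0)=p(1)=1$, $|p-1|\le5\delta$, $\dot p\le\frac19$, and $\dot p=-4$ on $[0,\delta]$. Set
\[
P=pI,\qquad Q=I+\chi(\Delta-I),\qquad R=\varepsilon I .
\]
The jump conditions hold, and so do the conditions on $\dot Q(0,\eta)=\dot R(0,\eta)=0$. For $\varepsilon=\kappa=0$, the remaining condition reduces to
\[
\dot pI-2p\Delta+Q+p^2A_dQ^{-1}A_d^T\prec0 .
\]
Up to $O(\delta)$, the left side is at most $(\dot p+3)I$ on $[0,\delta]$ and at most $(\dot p-\frac59)I$ on $[\delta,1]$. So it is negative definite, also with $\dot p$ deleted at $\tau=1$. This persists for small $\varepsilon,\kappa>0$.

\subsection{Example 2: Illustration of Theorem~\ref{thm1}}

Let $A_d(\rho)=\frac34\left[\begin{smallmatrix}\rho^+&\rho^+\\-\rho^-&\rho^-\end{smallmatrix}\right]$, which is adapted from the matrices of \cite{Ando}. Take $P=I$, $Q=\Delta$ and $R=S=0$. Since $A_d(\rho)\Delta(\rho')^{-1}A_d^T(\rho)\preceq\frac58I$, Theorem~\ref{thm1} proves stability for all $h$, all $T_D>0$ and all $\mu<\frac38$.

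Now let $d\equiv h\ge19$ and $T_D\le h/2$. We show that no family $V(\tau,\rho,\cdot)$ of quadratic forms on Lipschitz histories, with $V(\tau,\rho,\phi)\ge c|\phi(0)|^2$ and $c>0$, is nonincreasing along all solutions. This excludes the corrected conditions of \cite{ZA}, as well as clock-dependent quadratic functionals with arbitrary kernels.

Suppose that such a family exists, and put $V_0=V(T_D,0,\cdot)$ and $\Pi=h+a_0$. Let $M_\pm$ be the solution operator of the cycle with $\rho=\pm1$ for time $\Pi/2$ and then $\rho=0$ for time $\Pi/2$. Neither operator increases $V_0$. Let $\Omega=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. Since $\Omega M_+=M_-\Omega$, the operator $M_+$ does not increase
\[
\bar V(\phi)=V_0(\phi)+V_0(\Omega\phi).
\]
By the parallelogram law, $\bar V$ is invariant under $U=(I+\Omega)/\sqrt2$. Hence the solutions met while iterating $M_+U$ from $\phi\equiv(1,0)$ are uniformly bounded.

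If $0\le x_2\le x_1/2$ at the end of a cycle, then $0\le x_2\le3x_1$ after $U$ is applied, and $0\le x_2\le3e^{-4\Pi}x_1$ at the end of the next cycle. By induction, the first components in successive cycles are nonnegative, and they satisfy (\ref{comp}) with $g=3\sqrt2/4$. Since $3g/\sqrt{10}=\sqrt{81/80}>1$, they are unbounded. This is a contradiction.

\subsection{Example 3: The values $p/(p+1)$ in Theorem~\ref{thm2}}

Let $p\ge1$, $\mathcal P=[0,p]$, $\chi_j(\rho)=(1-2|\rho-j|)^+$, and let $b>0$ satisfy $b^p>e\,(p+1)!$. Consider the ring
\[
\dot x_0=-x_0+\chi_0(\rho)x_p,\qquad\dot x_j=-x_j+b\chi_j(\rho)x_{j-1}(t-h)\quad(1\le j\le p).
\]
A nonzero contribution to a word must pass through the links of the ring in cyclic order, and consecutive links need different parameter values. One turn uses $p$ stages and $p+1$ links. So a nonzero word of length $k$ needs at least $k(p+1)/p-3$ jumps of $\psi$ in $[1,k]$. At most $k/\theta+1$ are available, and hence $r(\theta)=0$ for $\theta>p/(p+1)$.

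For $\theta=p/(p+1)$, let $\psi$ take the values $0,1,\dots,p$ periodically on intervals of length $\theta$, starting at time $0$. Stage $j<p$ has the constant parameter $j$, and stage $p$ jumps from $p$ to $0$. Let $W$ be this word of length $p$, with $s_p=0$. It reads only the component $u_0$ of its input, and
\[
(Wu)_0(t)=b^p\,t^+e^{-t}\int_{-\infty}^0\frac{(-s)^{p-1}}{(p-1)!}e^su_0(s)\,ds .
\]
Thus $\Sh_1W$ multiplies $u_0(t)=(t+1)^+e^{-(t+1)}$ by $b^p/(e\,(p+1)!)>1$. The powers of $\Sh_1W$ are shifts of $\theta$-words, so $r(p/(p+1))>1$. By Theorem~\ref{thm2},
\[
T^*(h)=\frac p{p+1}\,h+O(1).
\]

\subsection{Example 4: The values in $[1,\infty)$ in Theorem~\ref{thm2}}

Let $\mathcal P=[-1,1]$, $0\le c<1$, and
\[
A=-I,\qquad A_d(\rho)=\rho^+\begin{bmatrix}c&2\\0&0\end{bmatrix}+\rho^-\begin{bmatrix}0&0\\2&c\end{bmatrix}.
\]
Since $A=-I$, the output of a word is an average of products of $k$ values of $A_d$ applied to values of the input. In such a product, each sign change of the parameter contributes a factor of at most $2$, and each repeated sign a factor of at most $c$. There are at most $k/\theta+1$ sign changes. For $\theta\ge1$, the resulting growth rate is attained by frozen words with constant input, when $\psi$ alternates between $\pm1$ on intervals of length $\theta$. Hence, with $0^0=1$,
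\[
r(\theta)=2^{1/\theta}c^{1-1/\theta}\quad(\theta\ge1),\qquad
\lim_{h\to\infty}\frac{T^*(h)}h=\underline\theta=\overline\theta=1+\frac{\ln2}{\ln(1/c)} .
\]
The limit equals $1$ for $c=0$ and runs through $[1,\infty)$ as $c$ runs through $[0,1)$.

\section{Concluding Remarks}

For time-varying delays, the corrected clock-dependent conditions of \cite{ZA} have been strictly relaxed. For large constant delays and Hurwitz delay-free matrices, the limiting ratio of minimum dwell-time to delay has been determined outside a countable set of gains, together with all its finite values and an exact LMI characterization.

Three questions remain open here: the behavior of $T^*(h)/h$ when $\underline\theta<\overline\theta$, a matching upper bound for the full class $\mathscr D(h,\mu)$ with $\mu>0$, and a priori bounds on the order and degree in Theorem~\ref{thm3}.

\begin{thebibliography}{99}\small
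\bibitem[Ando and Shih(1998)]{Ando} T. Ando and M.-H. Shih. Simultaneous contractibility. \emph{SIAM J. Matrix Anal. Appl.}, 19:487--498, 1998.
\bibitem[Berger and Wang(1992)]{Berger} M.A. Berger and Y. Wang. Bounded semigroups of matrices. \emph{Linear Algebra Appl.}, 166:21--27, 1992.
\bibitem[Bliman(2002)]{Bliman} P.-A. Bliman. Lyapunov equation for the stability of linear delay systems of retarded and neutral type. \emph{IEEE Trans. Automat. Control}, 47:327--335, 2002.
\bibitem[Briat(2013)]{Briat13} C. Briat. Convex conditions for robust stability analysis and stabilization of linear aperiodic impulsive and sampled-data systems under dwell-time constraints. \emph{Automatica}, 49:3449--3457, 2013.
\bibitem[Briat(2015)]{Briat15} C. Briat. Stability analysis and control of a class of LPV systems with piecewise constant parameters. \emph{Systems Control Lett.}, 82:10--17, 2015.
\bibitem[Briat et~al.(2026)]{BFP} C. Briat, F. Ferrante, and C. Prieur. Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: non-coercive and coercive stability conditions. arXiv:2607.17260, 2026.
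\bibitem[Chen and Zheng(2010)]{Chen} W.-H. Chen and W.X. Zheng. Delay-independent minimum dwell time for exponential stability of uncertain switched delay systems. \emph{IEEE Trans. Automat. Control}, 55:2406--2413, 2010.
\bibitem[Chesi et~al.(2012)]{Chesi} G. Chesi, P. Colaneri, J.C. Geromel, R. Middleton, and R. Shorten. A nonconservative LMI condition for stability of switched systems with guaranteed dwell time. \emph{IEEE Trans. Automat. Control}, 57:1297--1302, 2012.
\bibitem[Haidar et~al.(2015)]{Haidar} I. Haidar, P. Mason, and M. Sigalotti. Converse Lyapunov-Krasovskii theorems for uncertain retarded differential equations. \emph{Automatica}, 62:263--273, 2015.
\bibitem[Koru et~al.(2020)]{Koru} A.T. Koru, A. Deliba\c{s}\i, and H. \"Ozbay. Dwell time-based stabilisation of switched linear delay systems using clock-dependent Lyapunov-Krasovskii functionals. \emph{Int. J. Control}, 93:1172--1179, 2020.
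\bibitem[Kozyakin(2014)]{Kozyakin} V. Kozyakin. The Berger-Wang formula for the Markovian joint spectral radius. \emph{Linear Algebra Appl.}, 448:315--328, 2014.
\bibitem[Lee and Dullerud(2006)]{Lee} J.-W. Lee and G.E. Dullerud. Uniform stabilization of discrete-time switched and Markovian jump linear systems. \emph{Automatica}, 42:205--218, 2006.
\bibitem[Morris(2012)]{Morris} I.D. Morris. The generalised Berger-Wang formula and the spectral radius of linear cocycles. \emph{J. Funct. Anal.}, 262:811--824, 2012. Numbering as in arXiv:0906.2915.
\bibitem[Morse(1996)]{Morse} A.S. Morse. Supervisory control of families of linear set-point controllers, Part~1: exact matching. \emph{IEEE Trans. Automat. Control}, 41:1413--1431, 1996.
\bibitem[Randtke(1972)]{Randtke} D.J. Randtke. A factorization theorem for compact operators. \emph{Proc. Amer. Math. Soc.}, 34:201--202, 1972.
\bibitem[Shulman and Turovskii(2000)]{ST} V.S. Shulman and Yu.V. Turovskii. Joint spectral radius, operator semigroups, and a problem of W. Wojty\'nski. \emph{J. Funct. Anal.}, 177:383--441, 2000.
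\bibitem[Sieber et~al.(2013)]{Sieber} J. Sieber, M. Wolfrum, M. Lichtner, and S. Yanchuk. On the stability of periodic orbits in delay equations with large delay. \emph{Discrete Contin. Dyn. Syst.}, 33:3109--3134, 2013.
\bibitem[Simon(2005)]{Simon} B. Simon. \emph{Trace Ideals and Their Applications}, 2nd edition. American Mathematical Society, 2005.
\bibitem[Vala(1964)]{Vala} K. Vala. On compact sets of compact operators. \emph{Ann. Acad. Sci. Fenn. Ser. A I}, 351, 1964.
\bibitem[Yan and \"Ozbay(2008)]{Yan} P. Yan and H. \"Ozbay. Stability analysis of switched time delay systems. \emph{SIAM J. Control Optim.}, 47:936--949, 2008.
\bibitem[Zakwan and Ahmed(2020)]{ZA} M. Zakwan and S. Ahmed. Dwell-time based stability analysis and $\mathcal L_2$ control of LPV systems with piecewise constant parameters and delay. arXiv:2002.12102, 2020.
\bibitem[Zhang et~al.(2002)]{Zhang} X. Zhang, P. Tsiotras, and C. Knospe. Stability analysis of LPV time-delayed systems. \emph{Int. J. Control}, 75:538--558, 2002.
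\end{thebibliography}

\end{document}
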